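# Optimal Regret Bounds for Reinforcement Learning When Several State Representations Are Markov

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent acts in an unknown environment without resets. It is given $N$ models that map histories to states, and at least $m$ of them turn the environment into a Markov decision process (MDP). Known regret bounds take $m=1$ and grow with the size of a Markov model. We ask what further Markov models are worth, and show that they can remove the sizes of all models from the leading term. Our algorithm has regret $\tilde O(\sqrt{H\kappa AT})$ plus terms of lower order in $T$. Here $H$ is the bias span, $A$ is the number of actions, and $\kappa$ is a fractional covering number determined by which states of different models occur together. A lower bound matches this up to logarithmic factors. If any two Markov models share a factor of at most $K$ states, the leading term is $\tilde O\big(\frac{N}{2m-N}\sqrt{HKAT}\big)$ as soon as $2m-N\ge2$. A margin of one does not suffice.

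## 1. Introduction

Most regret bounds in reinforcement learning presuppose that the learner sees the state of an MDP. Often the state has to be computed from the history, and there are several plausible ways to do so. The learner then has to collect reward without knowing which of these *state-representation models* are Markov. Maillard, Nguyen, Ortner and Ryabko (2013) allow several of them to be Markov, and aim to do as well as a learner who is handed one of these. This leaves a question open: can a learner with several Markov models do *better* than a learner with the best single one?

**Motivation.** Suppose that the rewards of a bandit are periodic, and that two models record the time modulo $p$ and modulo $p+1$. With the first alone there are $p$ separate problems to learn. If both are Markov, the rewards do not depend on time at all.

The same happens with two cameras that film one game board, each adding irrelevant detail of its own. If two images of the first camera have both appeared together with the same image of the second, they show the same position. No reward has to be estimated to reach this conclusion.

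There are two obstacles to using such coincidences. A single wrong model can connect states that have nothing in common. Moreover, merging states along correct coincidences need not give a Markov model: two states may have met only once, and their successors under another action may never meet.

**Previous work.** Let $S$ be the total number of states of all models and $D$ the diameter of a Markov model. Maillard, Munos and Ryabko (2011) obtained regret of order $T^{2/3}$. Maillard et al. (2013) state a bound $\tilde O(DS^\star A\sqrt{ST})$ for their algorithm OMS, where $S^\star$ is the size of a Markov model. Ortner, Maillard and Ryabko (2014) treat approximate models. The algorithm UCB-MS of Ortner et al. (2019) has regret $\tilde O(D\sqrt{S_{\max}SAT})$, where $S_{\max}$ is the largest model size. Masoumian and Wright (2024) use regret balancing. None of these bounds goes below the minimax rate $\sqrt{HS^\star AT}$ for a single known model (Zhang & Ji, 2019; Boone & Zhang, 2024; Zamir, Zurek & Chen, 2026).

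Papini et al. (2021) combine several valid representations of a linear MDP to obtain gap-dependent bounds. Asadi et al. (2019) pool samples over equivalent state-action pairs of one MDP. The graph of coincidences that we use is the one behind common information (Gács & Körner, 1973) and co-training (Blum & Mitchell, 1998).

**Contribution.** We propose the algorithm OCS (Optimistic Coalition Selection). In the leading term of its regret, the number of states is replaced by the value $\kappa$ of a covering program. We always have $\kappa\le S/m$, and $\kappa$ can stay bounded while every model grows. Nothing is assumed about the wrong models or about the joint law of the Markov ones. The dual program yields a matching lower bound. We also bound $\kappa$ through the transition kernels of the Markov models alone, by an analogue of the periodicity theorem of Fine and Wilf (1965).

**Outline.** Section 2 fixes the setting and Section 3 describes OCS. The results are stated in Section 4 and proved in Sections 5 and 6. Section 7 lists open questions.

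## 2. Setting

**Environment.** At time $t$ the learner knows the history $h_t$ and picks one of $A$ actions, $a_t$. It receives a reward $r_t\in[0,1]$ and an observation, whose joint law is an unknown function of $(h_t,a_t)$. Appending these to $h_t$ gives $h_{t+1}$. By a history we always mean one that the environment can produce.

**State representation models.** A model $\phi$ maps histories to a finite set $\mathcal S_\phi$. The learner has a set $\Phi$ of $N$ models with disjoint state sets, and $S:=\sum_\phi|\mathcal S_\phi|$. A model is *Markov* if the law of $(r_t,\phi(h_{t+1}))$ given $(h_t,a_t)$ depends only on $(\phi(h_t),a_t)$. As in Maillard et al. (2013), every state of the resulting MDP is assumed reachable from every other.

Write $r$ and $p$ for the mean rewards and transitions of this MDP. Its optimal average reward $\rho^\star$ and its bias $b_\phi$ satisfy
$$\rho^\star+b_\phi(s)=\max_a\{r(s,a)+p(\cdot|s,a)^\top b_\phi\}.$$
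The span $\mathrm{sp}(b_\phi):=\max b_\phi-\min b_\phi$ is at most the diameter times the range of the rewards (Bartlett & Tewari, 2009). We show in Section 5.1 that $\rho^\star$ is the same for all Markov models. Fix any Markov model $\phi^\star$ and put $H:=\max\{1,\mathrm{sp}(b_{\phi^\star})\}$.

**Problem description.** The learner is told that at least $m\ge1$ models are Markov and that the diameters of the Markov models are at most an integer $D\ge1$. It is not told $H$ or the horizon. Its regret is
$$\Delta(T):=T\rho^\star-\sum_{t=1}^Tr_t .$$

**Links and covers.** A *coalition* is a nonempty set $J\subseteq\Phi$. Its graph at time $t$ has vertex set $\bigcup_{\phi\in J}\mathcal S_\phi$, with an edge between $\phi(h_i)$ and $\phi'(h_i)$ for all $\phi,\phi'\in J$ and $i\le t$. States in the same component are called *linked*. Let $k_t(J)$ be the number of components.

A *profile* assigns a number $k(J)\ge1$ to each coalition. Its *covering number* is
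$$\kappa(k):=\min\Big\{\sum_Jx_Jk(J)\ :\ x\ge0,\ \ \sum_{J\subseteq I}x_J\ge1\ \text{ for all } I\subseteq\Phi \text{ with } |I|=m\Big\}.\tag{1}$$
Thus, whichever $m$ models are Markov, coalitions of total weight at least one consist of Markov models only. Put $\kappa_t:=\kappa(k_t)$. This sequence is nonincreasing. Giving weight $1/m$ to each singleton shows that $1\le\kappa_t\le S/m$.

We say that the environment *has profile $k$ with linking time $\tau$* if, from any history, $\tau$ uniformly random actions lead to $k_t\le k$ with probability at least $1/2$.

## 3. Algorithm

**High-level overview.** OCS works in epochs of doubling length. In each epoch it draws a few coalitions from a solution of (1), explores briefly, and computes a potential $w$ on the states. It then chooses among the coalitions optimistically and drops those that fail a test, as OMS does with models.

The rewards are shaped with $w$ (Ng, Harada & Russell, 1999). As with the reference functions of Zhang, Zhou and Ji (2020), this moves almost all of the variance into the rewards. The additional point here is that $w$ can be made to agree *exactly* across the Markov models, up to constants. Shaped rewards can then be pooled over linked states without bias. Transitions are never pooled, so the merged model does not have to be Markov.

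> **Algorithm 1: Optimistic Coalition Selection (OCS)**
>
> **Input:** $\Phi$, $m$, $D$, and $\delta\in(0,1)$.
>
> For $n=1,2,4,\ldots$, do the following during the steps $n\le t<2n$, stopping when they are used up.
>
> 1. Draw a family $\mathcal J$ of coalitions from a solution of (1) for $k_n$.
> 2. Play $\lfloor\sqrt n\rfloor$ uniformly random actions.
> 3. Sample all state-action pairs and compute the potential $w$.
> 4. Repeat the following *episode*.
>    - Among the admissible plans of the remaining coalitions, choose one with the largest $\rho$. If there is none, act arbitrarily for the rest of the epoch.
>    - Follow its policy. After each step, update the current list and counter, and check (T1)–(T3) for the coalition in use.
>    - If a test fails, remove the coalition and end the episode. Also end the episode if the list length or the counter has just become one of $1,2,4,\ldots$

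**Details.** Only the graphs are carried over between epochs. The epoch starting at $n$ uses
$$L:=\lceil\ln(40n^4/\delta)\rceil,\qquad B:=DSAL,\qquad W:=4D,\qquad n_0:=\lceil n^{4/9}\rceil,$$
$$\zeta:=n^{-1/9},\qquad \eta:=3D\sqrt L\,\zeta,\qquad \xi:=5S\eta .$$

**Drawing coalitions.** We use randomized rounding (Raghavan & Thompson, 1987). Let $x$ attain $\kappa_n$. Each $J$ with $k_n(J)\le2\kappa_n$ is put into $\mathcal J$ independently with probability $\min\{1,2Lx_J\}$. One member $\psi$ of $J$ is named its *leader*. The components of the graph of $J$ at time $n$ divide $\mathcal S_\psi$ into at most $k_n(J)$ *cells*.

**Shaped rewards.** For each model $\phi$ and each of its pairs $(s,a)$, run UCRL2 (Jaksch, Ortner & Auer, 2010) on $\phi$ for $4Dn_0$ steps. Use confidence parameter $e^{-L}$, and use the indicator of $(s,a)$ as the reward. For a model with one state, simply play $a$.

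For each model whose pairs have all been visited $n_0$ times in line 3, form the empirical MDP from the true rewards and transitions of the first $n_0$ visits. Let $\hat V$ be its optimal value function for the discount factor $1-\zeta$.

Now consider the values $\hat V(s)$ of all these models together. Join two values if they differ by at most $2\eta$, and replace each value by the smallest one in its connected cluster. Finally, shift the values of each model so that their minimum is $0$. This defines $w$. On any model that lacks samples, or whose values exceed $W$, set $w:=0$ instead. Put
$$w_t^\phi:=w(\phi(h_t))\in[0,W],\qquad y_t^\phi:=r_t+w_{t+1}^\phi-w_t^\phi .$$

**Admissible plans.** Let $J\in\mathcal J$ have leader $\psi$. For each cell and action, $J$ keeps a *list* of the values $y^\psi_t$ seen there while $J$ is in use. For a list $Y_1,\ldots,Y_q$ and $j\le q$, define
$$\beta_j:=\Big(2L\sum_{i\le j}Y_i^2\Big)^{1/2}+9WL,\qquad C_j:=\Big\{\mu:\Big|j\mu-\sum_{i\le j}Y_i\Big|\le\beta_j\Big\}.$$
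The *index* $\bar y(s,a)$ is $\max C_q$ for the list of $a$ and the cell of $s$. If that list is empty, the index is $W+1$.

The *counter* $\nu(s,a)$ counts the visits to $(s,a)$ in line 4 while $\psi$ is the leader in use. Let $\hat p(\cdot|s,a)$ be the empirical transition law of these visits. A distribution $\tilde p$ on $\mathcal S_\psi$ is *plausible* for $(s,a)$ if $\nu(s,a)=0$ or
$$\big|\sqrt{\tilde p(s')}-\sqrt{\hat p(s'|s,a)}\big|\le\sqrt{L/\nu(s,a)}\quad\text{for all }s'.$$

An *admissible plan* of $J$ consists of a number $\rho\in[0,1]$, a function $u:\mathcal S_\psi\to[0,W]$, a policy $\pi$, and distributions $\tilde p_s$ plausible for $(s,\pi(s))$, such that
$$\max\{\rho-\bar y(s,\pi(s)),\,-\xi\}\ \le\ \tilde p_s^\top u-u(s)\quad\text{for all }s\in\mathcal S_\psi.\tag{2}$$
The largest $\rho$ is attained by compactness. We write $\rho_t$ for the value of the plan in use at time $t$. We write $\bar y_t$ for the index of the current pair, as computed at the start of the episode.

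**Tests.** Let $\mathcal T_J$ be the set of steps at which $J$ has been in use so far, and put $g_t^\phi:=\rho_t+\xi-y_t^\phi$. The coalition $J$ with leader $\psi$ must satisfy the following conditions.

- **(T1)** In each of its lists, $C_1\cap\dots\cap C_q\ne\emptyset$.
- **(T2)** $\sum_{t\in\mathcal T_J}(\rho_t-\bar y_t)\le500B^2n^{4/9}$.
- **(T3)** $\sum_{t\in\mathcal T_J}(W+w_t^\phi-w_t^\psi)\,g_t^\psi\ge-6W^2\sqrt{nL}$ for every $\phi\in\Phi$.

The first two tests control rewards and transitions. The third keeps a wrong leader from having a much larger variance than a Markov one.

## 4. Main results

In the statements, $L$ and $B$ are evaluated at $n=T$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 1.** *With probability at least $1-\delta$, for all $T$ the regret of OCS satisfies*
$$\Delta(T)=O\Big(L^2\sqrt{HA}\,\sum_{t=1}^T\sqrt{\kappa_t/t}\ +\ B^3T^{4/9}+B^9\Big).$$
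*In particular, if the environment has profile $k$ with linking time $\tau$, then with probability at least $1-2\delta$,*
$$\Delta(T)=\tilde O\Big(\sqrt{H\kappa(k)AT}+\tau\sqrt{HSA}+B^3T^{4/9}+B^9\Big).$$

The algorithm knows neither $k$ nor $\tau$. The first term dominates once $T$ exceeds a polynomial in $D,S,A,\tau$ and $\ln(1/\delta)$.

For the lower bounds, fix $A\ge2$ and $H\ge3$. They use environments with at least $m$ Markov models and bias span at most $H$. In each, $S$, $D$ and $\tau$ are polynomial in $N,A,H$ and the covering number, and the bound holds for all $T$ above such a polynomial.

**Theorem 2.** *Let $k$ be any profile with $k(J)\ge12|J|\ln(3N)$ for all $J$. Every algorithm has expected regret $\Omega\big(\sqrt{H\kappa(k)AT/\ln(3N)}\big)$ in some environment with profile $k$.*

The next result evaluates the covering number when the models have little in common pairwise. The *margin* $\gamma:=2m-N$ is the least amount by which the Markov models outnumber the others.

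**Theorem 3.** *Consider profiles with $k(J)\le K$ for all pairs $J$ within some set of $m$ models.*

*(i) If $\gamma\ge2$, the leading term for OCS is $\tilde O\big(\frac N\gamma\sqrt{HKAT}\big)$. For infinitely many $K$, every algorithm has expected regret $\Omega\big(\frac N\gamma\sqrt{HKAT}\big)$ in some environment with such a profile.*

*(ii) If $\gamma\le1$, then even for $K=2$, and for arbitrarily large $S$, every algorithm has expected regret $\Omega\big(\sqrt{HSAT/m}\big)$ in some environment with such a profile.*

The hypothesis can be checked on the individual MDPs. A *factor* of a transition kernel $p$ is a kernel $p_0$ together with a surjection $\alpha$ onto its states that maps $p(\cdot|s,a)$ to $p_0(\cdot|\alpha(s),a)$ for all $s,a$. Let $\gcd(p,p')$ be the largest number of states of a kernel that is a factor of both $p$ and $p'$. For two cycles this is the greatest common divisor of their lengths.

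**Theorem 4.** *Let $\phi,\phi'$ be Markov models with kernels $p,p'$. From any history, under uniformly random actions, the expected time until $k_t(\{\phi,\phi'\})\le\gcd(p,p')$ is bounded by a constant that depends only on $p$ and $p'$.*

So Theorem 3(i) applies whenever $\gamma\ge2$ and $\gcd\le K$ for all pairs among $m$ Markov models. The linking time then does not depend on the rewards, on the wrong models, or on how the environment couples the Markov models.

**Comparison with OMS and UCB-MS.** Already for $m=1$ the leading term is $\tilde O(\sqrt{HSAT})$, against $\tilde O(D\sqrt{S_{\max}SAT})$ for UCB-MS. The main gain is for larger $m$. If $m\ge\max\{2,3N/4\}$ and the Markov models have pairwise $\gcd$ at most $K$, the leading term is $\tilde O(\sqrt{HKAT})$. This is the minimax rate of a single MDP with $K$ states, although $\Phi$ need not contain any model that small.

We lose in the lower-order terms, which are large, and in computation, since (1) has exponential size. Knowledge of $D$ is not essential. If the epoch starting at $n$ uses $\lceil n^{1/60}\rceil$ in its place, the proof below gives the same leading term, with remainder $\mathrm{poly}(S,A,L)\,T^{89/180}+O(D^{60})$.

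## 5. Regret analysis of the OCS strategy

We first show that pooling is unbiased, and then that a coalition of Markov models is never removed. In Section 5.3 we bound the regret of all coalitions, Markov or not.

Call an epoch *long* if $n\ge(15B)^9$. Until the last paragraph of this section we fix a long epoch, so that $\xi\le1$. We write $\mathbb E_t$ for the expectation given the past and $a_t$. Values that are recorded at predictable times and have one common conditional law form an initial segment of an i.i.d. sequence. Martingale inequalities are used in their maximal form, so all bounds hold at every step of the epoch. Failure probabilities are added up at the end.

### 5.1 Linked states have the same shaped rewards

**Discounted values.** Let $V_\phi$ be the optimal value function of a Markov model $\phi$ for the discount factor $1-\zeta$. The function $h\mapsto V_\phi(\phi(h))$ is a bounded solution of
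$$V(h)=\max_a\mathbb E\big[r+(1-\zeta)V(h')\mid h,a\big],$$
where $h'$ is the next history. By contraction there is only one such solution. Hence
$$V_\phi(\phi(h))=V_{\phi'}(\phi'(h))\quad\text{for all histories $h$ and all Markov }\phi,\phi'.\tag{3}$$

Normalize $\min b_\phi=0$. Then $\rho^\star/\zeta+b_\phi$ is a supersolution of the discounted Bellman equation, and subtracting $\mathrm{sp}(b_\phi)$ gives a subsolution. Therefore
$$\rho^\star/\zeta-\mathrm{sp}(b_\phi)\le V_\phi\le\rho^\star/\zeta+\mathrm{sp}(b_\phi).\tag{4}$$
Both statements hold for every $\zeta\in(0,1)$. Letting $\zeta\to0$ shows that $\rho^\star$ does not depend on $\phi$.

**Accuracy of the estimates.** By Theorem 2 of Jaksch et al. (2010), with probability $1-\delta'$ the regret of UCRL2 over $\ell$ steps is at most $34DS\sqrt{A\ell\ln(\ell/\delta')}$, from any initial state. An indicator reward has optimal average at least $1/(D+1)\ge1/(2D)$. So each pair of a Markov model is visited at least
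$$2n_0-34DS\sqrt{8ADn_0L}\ \ge\ n_0$$
times, because $n_0\ge(15B)^4$.

By (4), the variable $r+(1-\zeta)V_\phi(s')$ has range at most $3D$. By Hoeffding's inequality, its empirical mean at each pair is off by at most $3D\sqrt{L/n_0}$. Contraction then gives
$$\|\hat V-V_\phi\|_\infty\le3D\zeta^{-1}\sqrt{L/n_0}\le\eta.$$

**Properties of the potential.** Clustering moves a value by at most $2\eta(S-1)$. So on a Markov model, $w$ is within $2S\eta$ of $V_\phi$ up to an additive constant. By (4),
$$\mathrm{sp}(w|_{\mathcal S_\phi})\le2\,\mathrm{sp}(b_\phi)+1\le3D,\tag{5}$$
and $w$ is not reset to zero there.

Let $\mu(s,a):=r(s,a)+p(\cdot|s,a)^\top w-w(s)$ be the mean shaped reward. The Bellman equation and (4) give
$$\mu(s,a)\le\zeta\,p(\cdot|s,a)^\top V_\phi+4S\eta\le\rho^\star+\zeta D+4S\eta\le\rho^\star+\xi.\tag{6}$$

Now let $\phi,\phi'$ be Markov and let $h$ be any history. By (3), the estimates at $\phi(h)$ and $\phi'(h)$ differ by at most $2\eta$, so they lie in one cluster. Thus $w(\phi(h))-w(\phi'(h))$ does not depend on $h$, and the two models have identical shaped rewards.

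The law of this common reward given $(h,a)$ is determined by $(\phi(h),a)$. It is also determined by $(\phi'(h),a)$. So the two ends of an edge have the same law under every action. Following paths, we obtain:

> **(P)** In a coalition of Markov models, linked states have the same law of the shaped reward under every action.

### 5.2 Markov coalitions pass the tests

**A Markov coalition is drawn.** The coalitions with $k_n(J)>2\kappa_n$ have total weight at most $1/2$. By (1), the other coalitions that consist of Markov models have total weight at least $1/2$. So one of them, $J^\star$, is drawn except with probability $e^{-L}$.

Put $Z:=\sum_{J\in\mathcal J}k_n(J)$. Then $Z/(2\kappa_n)$ is a sum of independent $[0,1]$-valued variables with mean at most $L$. Its exponential has mean at most $e^{2L}$. Hence, except with probability $e^{-L}$,
$$|\mathcal J|\le Z\le6L\kappa_n\le6LS.\tag{7}$$
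There are at most $ZA$ lists and $SA$ counters, and each reaches a power of two at most $L$ times. The number of episodes therefore satisfies
$$N_{\rm ep}\le(Z+S)AL+Z+1\le14SAL^2.\tag{8}$$

**Test (T1).** For $j$ i.i.d. variables in an interval of length $R_0$, with empirical variance $\hat v$, the empirical mean is within $\sqrt{2\hat vL/j}+3R_0L/j$ of the true mean with probability $1-3e^{-L}$ (Audibert, Munos & Szepesvári, 2009, Theorem 1). By (P), this applies to the lists of $J^\star$ with $R_0=3W$. So every $C_j$ contains the true mean. Hence (T1) holds, and $\mu\le\bar y$ for $J^\star$.

**Optimism.** Let $\psi$ be the leader of $J^\star$. Its true transitions are always plausible. This follows from Chernoff's bound and the inequality $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$.

Take $\rho=\rho^\star$, the true transitions, a policy $\pi$ that is greedy for $b_\psi$, and $u=b_\psi-w$. By (5), $u$ can be shifted into $[0,W]$. The right side of (2) equals $\rho^\star-\mu(s,\pi(s))$. So (2) holds by (6) and $\mu\le\bar y$. Consequently,
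$$\rho_t\ge\rho^\star\quad\text{as long as $J^\star$ has not been removed.}\tag{9}$$

**Test (T3).** At a step in $\mathcal T_{J^\star}$, (6) and (9) give $\mathbb E_tg_t^\psi\ge0$. The weights in (T3) are predictable and lie in $[0,2W]$, and $|g^\psi_t|\le2W$. The Azuma–Hoeffding inequality now gives (T3), except with probability $e^{-L}$ for each $\phi$.

**Test (T2).** Put $\lambda:=n^{-4/9}$ and $F(v):=v+\lambda v^2/(2W)$. Consider a step $t\in\mathcal T_{J^\star}$. Let $u$ belong to the current plan, write $s_t:=\psi(h_t)$, and set
$$d_t:=u(s_{t+1})-u(s_t),\qquad\sigma_t^2:=\mathbb E_td_t^2,\qquad\omega_t:=1+\lambda u(s_t)/W\in[1,1+\lambda],$$
$$X_t:=F(u(s_{t+1}))-F(u(s_t))=\omega_td_t+\lambda d_t^2/(2W).$$
Since $1\le F'\le2$ on $[0,W]$, we have $|X_t|\le2|d_t|$.

Let $e_t^2:=4L/\max\{1,\nu(s_t,a_t)\}$, with the counter taken at the start of the episode. The planned law $\tilde p$ and the true law $p$ are both plausible, so $|\tilde p(s')-p(s')|\le2e_t\sqrt{p(s')}+e_t^2$.

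Put $c_t:=\max\{\rho_t-\bar y_t,-\xi\}$. By (2), Cauchy–Schwarz and the inequality of arithmetic and geometric means,
$$c_t\le\mathbb E_td_t+2e_t\sqrt S\,\sigma_t+SWe_t^2\le\mathbb E_td_t+\frac{\lambda\sigma_t^2}{8W}+\frac{9SWe_t^2}{\lambda}.$$
We multiply by $\omega_t\le2$. As $c_t\ge-\xi$, we have $\omega_tc_t\ge c_t-\lambda\xi$. Hence
$$\rho_t-\bar y_t\le\lambda\xi+\mathbb E_tX_t-\frac{\lambda\sigma_t^2}{4W}+\frac{18SWe_t^2}{\lambda}.\tag{10}$$

We now sum over $\mathcal T_{J^\star}$. Let $\theta:=\lambda/(16W)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process
$$\exp\sum_t\big(\theta\,\mathbb E_tX_t-\theta X_t-\theta^2\mathbb E_tX_t^2\big)$$
is a supermartingale. So, except with probability $e^{-L}$,
$$\sum_t\Big(\mathbb E_tX_t-\frac{\lambda\sigma_t^2}{4W}\Big)\le\sum_tX_t+\frac{16WL}\lambda .$$

The $X_t$ telescope to at most $2W$ per episode. At the $j$-th visit to a pair, the stopping rule ensures $e_t^2\le8L/j$, so $\sum_te_t^2\le4SAL^2$. Together with (8), this turns (10) into
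$$\sum_{t\in\mathcal T_{J^\star}}(\rho_t-\bar y_t)\le\lambda\xi n+2WN_{\rm ep}+\frac{88S^2AWL^2}\lambda\le(15+112+352)B^2n^{4/9}.$$
So (T2) holds as well. Thus $J^\star$ is never removed, and (9) holds throughout.

### 5.3 Regret analysis

**Initial decomposition.** All sums now run over the steps of line 4 up to an arbitrary time. Let $y_t$ and $g_t$ denote $y_t^\psi$ and $g_t^\psi$ for the leader $\psi$ in use at time $t$. By (9), the regret of these steps is at most
$$R:=\sum_t(\rho_t-r_t)=\sum_t(\rho_t-\bar y_t)+\sum_t(\bar y_t-y_t)+\sum_t(y_t-r_t).\tag{11}$$
We may assume $R\ge0$.

The last sum telescopes to at most $WN_{\rm ep}$. Each coalition satisfies (T2) up to its last step, and by (2) that step adds at most $W$. By (7) and (8), the first and last sums are therefore at most $O(B^3n^{4/9})$.

**Control of the second term.** Consider a list $Y_1,\ldots,Y_q$ of any coalition. Let $\bar Y_j$ be the index in force when $Y_j$ was recorded. If $q\ge2$, test (T1) provides a point $\mu_0\in C_1\cap\dots\cap C_{q-1}$.

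For $j\ge2$ we have $\bar Y_j=\max C_{j'}$ for some $j'$ with $j/2\le j'<j$. So $\bar Y_j\le\mu_0+4\beta_q/j$, and
$$\sum_{j\le q}(\bar Y_j-Y_j)\le(\bar Y_1-Y_q)+\Big((q-1)\mu_0-\sum_{j<q}Y_j\Big)+4\beta_q\ln q\le3W+\beta_q(1+4\ln n)\le2L\beta_q .$$
The final bound also holds for $q=1$. Put $Q:=\sum_ty_t^2$. Summing over the lists and using Cauchy–Schwarz and (7), we get
$$\sum_t(\bar y_t-y_t)\le2L\sqrt{2LZAQ}+18ZAWL^2=O\big(L^2\sqrt{\kappa_nAQ}+B^3\big).\tag{12}$$

**The variance of a Markov model.** We mark the quantities of $\phi^\star$ with a star. By (5), $z_t:=3H-w_t^\star$ lies in $[0,3H]$. We have
$$(w^\star_{t+1}-w^\star_t)^2=z_{t+1}^2-z_t^2+2z_t(w^\star_{t+1}-w^\star_t).$$
By (6), $\mathbb E_t(w^\star_{t+1}-w^\star_t)\le2$ under any action. Azuma–Hoeffding therefore yields
$$\sum_t(y_t^\star)^2=O\big(Hn+H^2\sqrt{nL}\big)=O(Hn),\tag{13}$$
where we used $H\sqrt L\le B\le\sqrt n$.

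**The variance of an arbitrary leader.** Within an episode with leader $\psi$, put $v_t:=W+w_t^\psi-w_t^\star\in[0,2W]$. Then $y_t-y_t^\star=v_{t+1}-v_t=g_t^\star-g_t$, and so
$$(y_t-y_t^\star)^2=(v_{t+1}^2-v_t^2)+4Wg_t-2(2W-v_t)g_t-2v_tg_t^\star .$$
We sum the four terms separately.

- The first telescopes to at most $4W^2N_{\rm ep}$.
- For the second, $\sum_tg_t\le R+\xi n+WN_{\rm ep}$.
- In the third, $2W-v_t$ is the weight in (T3) for $\phi=\phi^\star$. Allowing for its last step, each coalition has $\sum_{t\in\mathcal T_J}(2W-v_t)g_t\ge-10W^2\sqrt{nL}$.
- For the fourth, (6) and (9) give $\mathbb E_tg_t^\star\ge0$. So $\sum_tv_tg_t^\star\ge-6W^2\sqrt{nL}$ by Azuma–Hoeffding.

Together with (13), this shows
$$Q=O\big(Hn+WR+W\xi n+W^2N_{\rm ep}+ZW^2\sqrt{nL}\big).\tag{14}$$

**Putting all steps together.** After multiplication by $L^4\kappa_nA\le L^4SA$, the second term of (14) is $O(B^4R)$ and the last three are $O(B^6n^{8/9})$. So (11) and (12) give
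$$R=O\big(L^2\sqrt{H\kappa_nAn}+B^3n^{4/9}+B^2\sqrt R\big).$$
Solving for $R$ removes the last term, because $B^4\le B^3n^{4/9}$. Lines 2 and 3 take at most $\sqrt n+8Bn^{4/9}$ steps. Hence the regret of any initial part of the epoch is at most
$$O\big(L^2\sqrt{H\kappa_nAn}+B^3n^{4/9}\big).$$

The confidence bounds for transitions and lists fail with probability at most $(2S^2A+3SA)ne^{-L}$. The other events fail with probability at most $(3SA+N+5)e^{-L}$. In a long epoch the total is below $20n^2e^{-L}\le\delta/(2n^2)$.

**Summing over epochs.** These probabilities add up to less than $\delta$. The epochs that are not long contain $O(B^9)$ of the first $T$ steps. Since $\kappa_t$ is nonincreasing,
$$\sqrt{\kappa_nn}\le2\sum_{n/2<t\le n}\sqrt{\kappa_t/t}.$$
Summing over $n=1,2,4,\ldots\le T$ proves the first claim of Theorem 1.

For the second claim, take the first epoch with $\sqrt n\ge\tau\lceil\log_2(2/\delta)\rceil$. With probability at least $1-\delta$ we have $k_t\le k$ after its line 2. The earlier steps contribute $\tilde O(\tau\sqrt S)$ to $\sum_t\sqrt{\kappa_t/t}$, and the later ones contribute at most $2\sqrt{\kappa(k)T}$. ∎

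## 6. Lower bounds and common factors

### 6.1 A family of hard environments

We combine the two-state example of Jaksch et al. (2010) with a favoured action, as in Lattimore (2015). Let $I_1,\ldots,I_M$ be $m$-element subsets of $\Phi$, with repetitions allowed. Let $T\ge64HAM^3$, and put
$$\epsilon:=\sqrt{HM(A-1)/T}\ \le\ \frac1{4(M+1)}.$$

**Construction.** The observation is a position $j\in\{0,\ldots,M\}$ and a bit $z$, both initially $0$. The reward is the current bit. Action $0$ draws a new position uniformly, and the other actions keep the position. Independently, the bit falls from $1$ to $0$ with probability $1/H$ and rises from $0$ to $1$ with probability $(1+\vartheta)/H$.

In the base environment, $\vartheta=\epsilon$ for action $0$ and $\vartheta=0$ otherwise. For $j\ge1$ and $a\ne0$, environment $(j,a)$ differs only in that $\vartheta=2\epsilon$ for action $a$ at position $j$.

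Model $\phi$ maps $(j,z)$ to its own copy of $(j,z)$ if $j\ge1$ and $\phi\in I_j$, and to its copy of $(0,z)$ otherwise. All models are Markov in the base environment, and those in $I_j$ are Markov in environment $(j,a)$. Their diameters are at most $M+1+H$.

**The profile.** Under random actions, each observation appears with probability at least $1/(AH(M+1))$ at each step. So with probability at least $1/2$, all of them appear within $\lceil AH(M+1)\ln(4M+4)\rceil$ steps.

At that point all copies of $(0,z)$ in a coalition $J$ are linked. The copies of $(j,z)$ are linked to each other, and also to $(0,z)$ unless $J\subseteq I_j$. Thus every environment of the family has the profile
$$k^\circ(J):=2+2\,\big|\{j:J\subseteq I_j\}\big|.\tag{15}$$

**Gain and span.** Let $\bar\vartheta\in\{\epsilon,2\epsilon\}$ be the largest value of $\vartheta$ in the environment, and let $f(z):=Hz/(2+\bar\vartheta)$. A direct computation gives
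$$r_t+\mathbb E_tf(z_{t+1})-f(z_t)=\frac{1+\bar\vartheta}{2+\bar\vartheta}-\mathbf 1\{z_t=0\}\,\frac{\bar\vartheta-\vartheta_t}{2+\bar\vartheta}.\tag{16}$$
The last term can eventually be kept at zero, so $\rho^\star=(1+\bar\vartheta)/(2+\bar\vartheta)$.

The function $b_\phi-f$ is a bias for the rewards (16), whose range is at most $\epsilon$. Hence $\mathrm{sp}(b_\phi)\le H/2+\epsilon(M+1+H)\le H$.

**The regret.** Since $f\ge0=f(z_1)$, the expected regret is at least the expected sum of the subtracted terms in (16). Each step with $z_t=0$ and $\vartheta_t\ne\bar\vartheta$ contributes at least $\epsilon/3$. In particular the expected regret is nonnegative, so the bit is $0$ for at least $(1-\rho^\star)T\ge0.4\,T$ steps in expectation.

Let $U_{j,a}$ count the steps with bit $0$, position $j$ and action $a$. Suppose that the expected regret in the base environment is at most $\epsilon T/1200$. Then some $j\ge1$ and $a\ne0$ satisfy
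$$\mathbb E_{\rm base}U_{j,a}\le\frac T{400M(A-1)}=\frac H{400\epsilon^2}.$$
Each such step adds at most $8\epsilon^2/H$ to the Kullback–Leibler divergence from the base environment to environment $(j,a)$. The total is at most $1/50$, so Pinsker's inequality gives $\mathbb E_{j,a}U_{j,a}\le T/400+T/10$. The expected regret in environment $(j,a)$ is then at least $\frac\epsilon3(0.4\,T-0.2\,T)$.

In either case, some environment of the family has
$$\mathbb E\,\Delta(T)\ge\frac{\sqrt{HM(A-1)T}}{1200}.\tag{17}$$

### 6.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Put $k':=k/(12\ln(3N))$ and $\kappa':=\kappa(k')\ge1$. By duality in (1), there are numbers $q_I\ge0$, indexed by the $m$-element sets, with
$$\sum_Iq_I=\kappa'\qquad\text{and}\qquad\sum_{I\supseteq J}q_I\le k'(J)\quad\text{for all }J.$$
Draw $M=\lceil\kappa'\rceil$ sets $I_j$ independently from $q/\kappa'$. The number $G_J$ of those containing $J$ is binomial with mean at most $2k'(J)$. So $\mathbb Ee^{G_J}\le e^{4k'(J)}$, and
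$$\Pr\big(G_J>4k'(J)+|J|\ln(3N)\big)\le(3N)^{-|J|}.$$
These probabilities sum to at most $1/2$, so some choice of sets avoids all the events. For this choice, (15) and $k'(J)\ge|J|$ give $k^\circ\le k$. Now apply (17). ∎

**Proof of Theorem 3.** (i) Let $\Psi$ be the given set of $m$ models. Any $m$-element set meets $\Psi$ in at least $\gamma$ models. So weight $1/\binom\gamma2$ on each pair in $\Psi$ is feasible in (1), and
$$\kappa(k)\le K\binom m2\Big/\binom\gamma2\le2K(N/\gamma)^2 .$$

For the lower bound, list the set $(\Phi\setminus\Psi)\cup\Psi'$ exactly $i$ times for each $\gamma$-element set $\Psi'\subseteq\Psi$. Each pair in $\Psi$ lies in $K':=i\binom{m-2}{\gamma-2}$ of the listed sets, so we may take $K=2+2K'$. The length of the list is
$$M=K'\binom m2\Big/\binom\gamma2\ge K(N/\gamma)^2/16 .$$
Now apply (17).

(ii) Take $M\ge N$ copies of a single set $I$. Since $N-m\ge m-1$, some $m$ models include at most one member of $I$. By (15), each pair among them has $k^\circ=2$. Finally $S=2mM+2N\le4mM$, and (17) gives the claim. ∎

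### 6.3 Proof of Theorem 4

We use the description of probabilistic bisimulation by couplings (Jonsson & Larsen, 1991). Call a set $\mathcal R\subseteq\mathcal S_\phi\times\mathcal S_{\phi'}$ *closed* if, for all $(s,s')\in\mathcal R$ and all $a$, some coupling of $p(\cdot|s,a)$ and $p'(\cdot|s',a)$ is supported on $\mathcal R$.

For any $s,s',a$ and $\mathcal R$, consider the least mass that a coupling puts outside $\mathcal R$. Let $\epsilon_0$ be the smallest positive one of these finitely many numbers. It depends only on $p$ and $p'$. Let $\mathcal R_t$ be the set of pairs seen up to time $t$.

**A closed subset gives a common factor.** Suppose that $\mathcal R_t$ has a nonempty closed subset $\mathcal R$. No transition leaves either projection of $\mathcal R$. Since all states are mutually reachable, the projections are the full state sets.

View $\mathcal R$ as a bipartite graph. The couplings show that the two ends of an edge induce the same law of the next component, under every action. This law is therefore constant on each component, and the components form a common factor. Hence $\mathcal R$ has at most $\gcd(p,p')$ components, and $\mathcal R_t$ has no more.

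**Otherwise a new pair appears.** Suppose that there is no such subset. Then we can enumerate $\mathcal R_t=\{\chi_1,\ldots,\chi_\ell\}$ so that $\chi_i$ violates the closedness of $\{\chi_i,\ldots,\chi_\ell\}$.

Both models are Markov, so given the history and the action, the law of the next pair is a coupling. If the current pair is $\chi_i$, then with probability at least $\epsilon_0/A$ the next pair is new or has a smaller index.

Put $P:=|\mathcal S_\phi||\mathcal S_{\phi'}|$. A new pair thus appears within $P$ steps with probability at least $(\epsilon_0/A)^P$. There are at most $P$ pairs, so the expected time until a nonempty closed subset exists is at most $P^2(A/\epsilon_0)^P$. ∎

## 7. Outlook

Theorems 1 and 2 determine the minimax regret up to logarithms, but only for horizons beyond a polynomial of high degree. Shorter horizons remain open, as do general profiles that violate the size condition of Theorem 2. We also do not know whether the exponential constant in Theorem 4 is necessary.

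The construction of $w$ relies on exact equality of the values of different Markov models. If the models are only approximately Markov, errors can accumulate along chains of links. The right bound should then depend on distances in the graph as well as on its components.
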